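# Exact Multi-Axis Docking Tolerances for Linear Systems with Imperfect Sensing and Unrestricted Thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which tolerances on closing speed and misalignment a spacecraft can guarantee at first contact when its measurements are partial, noisy, and delayed. The plant is any detectable linear time-invariant system in which the gap has relative degree at least two, and the gap and misalignments can be steered independently. Disturbances and noise lie in a symmetric compact convex set, and no thrust limit is prescribed. The answer is a feasibility margin given by convex programs. If it is positive, a controller that tracks barrier conditions built from linear filters docks in bounded time. If it is negative, and the initial state is known no better than the sensors can maintain, then no causal controller guarantees docking. For fully actuated second-order vehicles, thrust of the order of the inverse margin suffices, and this order cannot be improved in general. The same margin governs small-scale docking for a class of input-constrained nonlinear plants. Examples show that a guaranteed lateral tolerance can be far below the lateral navigation error, and that landing can be arbitrarily softer than any docking.

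## I. Introduction

A docking mechanism latches only if the closing speed, lateral offset, and attitude error are all within tolerance when the vehicles first touch. The chaser knows none of these quantities exactly, nor the instant at which they will be checked. A basic design question is therefore which tolerances a given vehicle and sensor suite can guarantee.

Breeden and Panagou [1] posed docking as a controlled collision with closing speed in an interval $[\gamma_1,\gamma_2]$. Under exact state feedback, they showed that enforcing a robust control barrier function (CBF) condition with equality achieves this from suitable initial states, provided a feasibility margin is positive. Their docking guarantee concerns the closing speed, and sensor updates enter only as a bounded disturbance.

Other work certifies particular designs. Predictive control gives rendezvous guarantees under bounded disturbances [2], and linear covariance analysis derives sensor requirements for a chosen guidance law [3]. CBFs have been extended to estimation errors [4], [5], including input bounds and recursive feasibility [6], [7]. Closest to our construction is [8], which estimates only the functional that appears in the barrier condition, and selects the barrier gains to make it estimable for noise-free linear plants. None of these works identifies the contact tolerances that are out of reach for every controller.

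This paper does so for detectable, right-invertible linear plants with symmetric convex uncertainty and unrestricted thrust. The axes may be coupled, and the model may contain flexible modes, actuator lags, unstable zeros, and sensor latency. Provided the initial uncertainty is not too small, and apart from cases of equality, Theorem 1 shows that docking with misalignments at most $\Delta_i$ can be guaranteed if and only if

$$\gamma_2-\gamma_1>2(\rho_0+\beta),\qquad \Delta_i>\rho_i,\qquad \gamma_2>\sigma_D .$$

Here $\beta$ is the unmatched disturbance term of [1]. Each $\rho_i$ is a worst-case navigation error *conditioned on contact occurring now*. The constant $\sigma_D$ describes a separate obstruction: if $\gamma_2<\sigma_D$, a constant disturbance forces a choice between stopping short and risking a failed contact. In particular, the misalignment tolerances do not trade off against each other or against the speed window.

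Several ingredients are borrowed. Indistinguishable trajectories and linear estimators of scalar functionals come from set-membership estimation and optimal recovery [9], [10]; see [11] for sharp bounds of this type for differentiators. A reduction of disturbance rejection to estimation appears in [12], and planning motions that end at contact goes back to [13]. Our necessity proof uses continuity of transversal exits, as in Ważewski's method [14]. The idea of holding a barrier condition at equality is from [1].

Section II formulates the problem. Section III proves the characterization and then treats input constraints. Section IV gives examples, and Section V concludes.

## II. Preliminaries

**Notations:** For a row vector $a$ and the disturbance set $\mathcal W$ below, let $\|a\|_{\mathcal W}=\max_{w\in\mathcal W}aw$. Let $(G*w)(t)=\int_0^\infty G(s)w(t-s)\,ds$. Kernels, and signals that start at time zero, are extended by zero to negative times. The function $\operatorname{sat}$ clips its argument to $[-1,1]$.

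**Problem Formulation:** Consider

$$\dot x=Ax+Bu+Ew,\qquad y=Cx+Dw. \tag{1}$$

The measurable signal $w$ collects matched disturbances, unmatched disturbances, and sensor noise. It takes values in a compact convex set $\mathcal W=-\mathcal W$. The gap $h=c^Tx$ is negative before contact, and the misalignments are $z_i=f_i^Tx$ for $i=1,\dots,q$. We assume throughout:

- **(A1)** $c^TB=0$.
- **(A2)** $(C,A)$ is detectable.
- **(A3)** The transfer matrix from $u$ to $(h,z_1,\dots,z_q)$ has full row rank.

For $q=0$, (A3) says only that thrust affects the gap. In general, it excludes tolerances on both a misalignment and its own rate.

Let $f_0=A^Tc$ and $\beta=\|c^TE\|_{\mathcal W}$, so that $\dot h=f_0^Tx+c^TEw$. Since $w$ may jump at any instant, the speed tolerances must hold for every value of $w$.

**Definition 1 (Landing).** A state is a *landing state* if $h=0$ and $f_0^Tx+\beta\le\gamma_2$.

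**Definition 2 (Docking).** Given $\gamma_1>0$, a landing state is a *docking state* if also $f_0^Tx-\beta\ge\gamma_1$ and $|z_i|\le\Delta_i$ for all $i$.

For landing we take $q=0$. A *scenario* consists of a signal $w$ and an initial state $x_0$ in a given compact set $\mathcal X_0\subset\{h<0\}$. Measurements arrive with latency $\tau\ge0$.

A *controller* assigns a locally integrable input to each scenario, subject only to causality. Specifically, if the input assigned to one scenario produces the same $y$ on $[0,t-\tau]$ when applied in another, then both are assigned the same input on $[0,t]$. It *guarantees* landing (docking) if, in every scenario, the first time $t_f$ with $h=0$ is finite and $x(t_f)$ is a landing (docking) state. As a mathematical device, (1) is continued past $t_f$.

**Background:** We use the following case of the minimax theorem.

**Lemma 1** ([15])**.** *Let $\mathcal K$ be a compact convex subset of a topological vector space with $0\in\mathcal K$. Let $F$ be a continuous affine functional, and $\mathcal C$ a convex cone of continuous linear functionals. Then*

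$$\inf_{\Gamma\in\mathcal C}\max_{\mathcal K}\,(F+\Gamma)=\max\{F(v)\mid v\in\mathcal K,\ \Gamma(v)\ge0\ \ \forall\,\Gamma\in\mathcal C\}.$$

We also use a standard observer and predictor. Choose $L$ such that $A_L=A-LC$ is Hurwitz, and let $E_L=E-LD$. Define

$$\dot\chi=A\chi+Bu+L\nu,\qquad \nu=y-C\chi,\qquad\chi(0)=0,$$

$$\hat x(t)=e^{A\tau}\chi(t-\tau)+\int_0^\tau e^{As}Bu(t-s)\,ds,\qquad t\ge\tau .$$

Then

$$\dot{\hat x}=A\hat x+Bu+e^{A\tau}L\nu(t-\tau). \tag{2}$$

The error $\tilde x=x-\hat x$ and the innovation $\nu$ do not depend on $u$:

$$\tilde x=G*w+e^{A\tau}e^{A_L(t-\tau)}x_0,\qquad \nu=N*w+Ce^{A_Lt}x_0. \tag{3}$$

Here $G(s)=e^{As}E$ for $s<\tau$, $G(s)=e^{A\tau}e^{A_L(s-\tau)}E_L$ for $s\ge\tau$, and $N*w$ denotes $Dw+(Ce^{A_Ls}E_L)*w$. Uniformly over scenarios, $\nu$ is bounded, and $\tilde x$ is bounded and Lipschitz.

## III. Methods

We first define the margin and identify contact states that no controller can avoid. We then establish robust safety and robust proximity, in the terminology of [1], whenever the margin is positive.

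### 1) Hidden Motions

**Definition 3 (Hidden Motion).** A *hidden motion* with *baseline* $\bar w\in\mathcal W$ is a bounded trajectory $\xi$ on $(-\infty,0]$ such that, for some measurable $w$ with values in $\mathcal W$,

$$\dot\xi=A\xi+E(w-\bar w),\qquad C\xi(s)+D(w(s)-\bar w)=0\quad\forall s\le-\tau. \tag{4}$$

That is, $\xi$ is a deviation from the response to a constant disturbance that the sensors have not yet revealed. Let $\Xi$ be the set of all endpoints $\xi(0)$. It is convex and contains zero. By time invariance, it also contains every earlier value $\xi(s)$.

**Lemma 2.** *Up to changing $w$ on a null set, a pair $(w,\bar w)$ generates a hidden motion if and only if $N*(w-\bar w)=0$ almost everywhere on $(-\infty,-\tau]$. In that case $\xi=G*(w-\bar w)$. In particular, $\Xi$ is bounded.*

*Proof.* Let $v=w-\bar w$. On $(-\infty,-\tau]$, (4) gives $\dot\xi=A_L\xi+E_Lv$, whose only bounded solution is $(e^{A_Ls}E_L)*v$. Hence $N*v=C\xi+Dv=0$ there. Propagating from $s-\tau$ to $s$ gives $\xi(s)=(G*v)(s)$ for all $s\le0$.

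Conversely, if $N*v=0$ almost everywhere on $(-\infty,-\tau]$, that bounded solution satisfies (4) almost everywhere there, and it extends to time zero. By continuity, $-C\xi(s)$ lies in the closed set $D(\mathcal W-\bar w)$ for every $s\le-\tau$. Thus $w$ can be corrected on the remaining null set. ∎

The closing speed of a hidden motion can exceed that of its baseline by

$$J=f_0^T\xi(0)+\beta-c^TE\bar w .$$

Maximizing over hidden motions and their baselines, define

$$\begin{aligned}
\rho_i&=\max\{f_i^T\xi(0)\mid \bar w=0,\ c^T\xi(0)=0\},\qquad i=0,\dots,q,\\
\sigma_D&=\max\{J\mid c^T\xi(0)\ge0\},\\
\sigma_L&=\max\{J\mid c^T\xi(0)\ge0,\ \ c^T\xi(s)\le c^T\xi(0)\ \ \forall s\le0\}.
\end{aligned}\tag{5}$$

By Lemma 2, these are convex programs in $(w,\bar w)$, and the maxima are attained by weak-* compactness.

**Definition 4 (Feasibility Margin).** For landing, let $\sigma=\sigma_L$ and $\mu=\gamma_2-\sigma$. For docking, let $\sigma=\sigma_D$ and

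$$\mu=\min\{\gamma_2-\sigma,\ \ \gamma_2-\gamma_1-2\beta-2\rho_0,\ \ \Delta_1-\rho_1,\dots,\Delta_q-\rho_q\}. \tag{6}$$

To defeat a controller, a hidden motion must end exactly at *first* contact, and the controller influences when that occurs. The next lemma arranges this timing.

**Lemma 3.** *Suppose $\bar x_0+\Xi\subset\mathcal X_0$ and a controller guarantees docking (landing). Let $\xi$, with baseline $\bar w$, be feasible in the program for $\sigma_D$ (for $\sigma_L$), and let $a=c^T\xi(0)$. Let $\bar x$ be the closed-loop trajectory from $\bar x_0$ under $w\equiv\bar w$, and let $\theta^*$ be the first time that $\bar h=c^T\bar x$ equals $-a$. Then $\bar x(\theta^*)+\xi(0)$ is a docking (landing) state.*

*Proof.* Since $\bar x_0+\xi(0)\in\mathcal X_0$, we have $\bar h(0)<-a\le0$. As $\bar x$ makes contact, $\theta^*$ exists.

For $\theta\in[0,\theta^*]$, let $S_\theta$ be a scenario with initial state $\bar x_0+\xi(-\theta)$ and disturbance $w(t-\theta)$ on $[0,\theta]$. By (4) and causality, it receives the same input as $\bar x$ on $[0,\theta]$. Its state there is $\bar x(t)+\xi(t-\theta)$. It suffices to show that $S_{\theta^*}$ first makes contact at $\theta^*$.

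For landing this is immediate, since the gap at any $t<\theta^*$ is at most $\bar h(t)+a<0$.

For docking, define

$$M(\theta)=\max_{0\le t\le\theta}\big[\bar h(t)+c^T\xi(t-\theta)\big].$$

This function is continuous and $M(0)<0\le M(\theta^*)$, so $M(\theta)=0$ for some $\theta$. That scenario makes contact at some $t_f\le\theta$. Near a docking state, $\dot h\ge f_0^Tx-\beta>0$, so its gap is positive just after $t_f$. Since $M(\theta)=0$, this forces $t_f=\theta$. Then $\bar h(\theta)=-a$, and therefore $\theta=\theta^*$. ∎

### 2) Robust Safety and Proximity

At contact, $f_i^Tx$ equals $(f_i+k_ic)^Tx$ for every gain $k_i$. We may therefore estimate whichever of these functionals is easiest to observe. Similarly, consider operators

$$(\Lambda h)(t)=kh(t)+\sum_j\lambda_j\big(h(t)-h(t-d_j)\big),\qquad k,\lambda_j\ge0,\quad d_j>0, \tag{7}$$

where the sum is finite, and is empty in the docking case. At first contact, $\Lambda h\ge0$. Duality selects the gains together with the filters.

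**Lemma 4.** *Let $\epsilon>0$. There exist gains $k_0,\dots,k_q$, an operator (7), an exponentially decaying kernel $Q$, a time $t_1$, and signals $g_i=\phi_i*\nu$ and $g=\phi*\nu$, with smooth kernels compactly supported in $(\tau,\infty)$, such that in every scenario and for all $t\ge t_1$,*

$$|(f_i+k_ic)^T\tilde x-g_i|\le\rho_i+\epsilon,\qquad i=0,\dots,q, \tag{8a}$$

$$|f_0^T\tilde x+\Lambda c^T\tilde x-g-Q*w|\le\epsilon, \tag{8b}$$

$$m+m_0+\beta\le\sigma+\epsilon, \tag{8c}$$

*where $m=\int_0^\infty\|Q(s)\|_{\mathcal W}\,ds$ and $m_0=\|c^TE+\int_0^\infty Q(s)\,ds\|_{\mathcal W}$.*

*Proof.* Let $\mathcal K$ be the weak-* compact set of measurable $w:(-\infty,0]\to\mathcal W$. Apply Lemma 1 with $F=f_i^T(G*w)(0)$ and the linear space of functionals

$$\Gamma=k_ic^T(G*w)(0)-(\phi_i*N*w)(0).$$

These are continuous because their kernels are integrable. By Lemma 2, the constrained maximum is $\rho_i$. Hence some $k_i,\phi_i$ give $F+\Gamma\le\rho_i+\epsilon/2$ on $\mathcal K$. By symmetry and time invariance, this bound holds in absolute value and at all times. The transients in (3) decay uniformly over $\mathcal X_0$, so (8a) holds for large $t_1$.

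Next, apply Lemma 1 on $\mathcal K\times\mathcal W$ with $v=w-\bar w$, $\xi=G*v$, $F=J$, and the cone of functionals

$$\Gamma=(\Lambda c^T\xi)(0)-(\phi*N*v)(0).$$

The constrained maximum is $\sigma$, so some $\Lambda,\phi$ give $\max(F+\Gamma)\le\sigma+\epsilon$. With $Q=f_0^TG+\Lambda c^TG-\phi*N$,

$$F+\Gamma=(Q*w)(0)-\Big(c^TE+\int_0^\infty Q\,ds\Big)\bar w+\beta .$$

Its maximum is $m+m_0+\beta$, which proves (8c). The left side of (8b) contains only transients, so (8b) holds after increasing $t_1$. ∎

With $\hat h=c^T\hat x$, the controller can compute

$$\begin{aligned}
H_1&=(f_0+k_0c)^T\hat x+g_0-\tfrac12(\gamma_1+\gamma_2),\\
H_2&=f_0^T\hat x+\Lambda\hat h+g+m+\beta+2\epsilon-\gamma_2,\\
Z_i&=(f_i+k_ic)^T\hat x+g_i,\qquad i=1,\dots,q.
\end{aligned}\tag{9}$$

Let $H=\min\{H_1,H_2\}$ for docking and $H=H_2$ for landing. The condition $H_2\le0$ certifies the barrier inequality $\dot h\le\gamma_2-\Lambda h$, while $H_1=0$ centers the contact speed in its window. Holding $H$ at zero follows the faster of these two speed commands.

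**Lemma 5.** *Let $\mu>0$ and suppose (8) holds with $\epsilon=\mu/6$. For each $R>0$ there exists $T$ with the following property. If $t_2\ge t_1$, $-R\le h<0$ on $[0,t_2]$, and*

$$|H|\le\epsilon,\qquad|Z_i|\le\epsilon\qquad\text{on }[t_2,\min\{t_f,t_2+T\}], \tag{10}$$

*then $t_f\le t_2+T$ and $x(t_f)$ is a docking (landing) state.*

*Proof.* By (8b) and (9),

$$\big|f_0^Tx+\Lambda h-(H_2+\gamma_2-\beta-m-2\epsilon+Q*w)\big|\le\epsilon. \tag{11}$$

We first prove safety. Consider the contact time. If $H_2\le\epsilon$, then (11), $\Lambda h\ge0$, and $Q*w\le m$ give $f_0^Tx+\beta\le\gamma_2$. This settles landing.

For docking, (8a) with $h=0$ gives $|z_i|\le\rho_i+2\epsilon\le\Delta_i$ and

$$\big|f_0^Tx-\tfrac12(\gamma_1+\gamma_2)-H_1\big|\le\rho_0+\epsilon\le\tfrac12(\gamma_2-\gamma_1)-\beta-\epsilon .$$

Since $H_1\ge-\epsilon$, the lower speed bound holds. If $H_2>\epsilon$, then $H_1\le\epsilon$, and the same inequality gives the upper speed bound.

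We next prove proximity. Suppose $h<0$ throughout $I=[t_2,t_2+T]$. From $H_2\ge-\epsilon$, (11), (8c), and $\gamma_2\ge\sigma+6\epsilon$,

$$\dot h+\Lambda h\ge m_0+\epsilon+Q*w+c^TEw\qquad\text{a.e. on }I. \tag{12}$$

Delaying $w$ by $s$ changes $\int_Iw\,dt$ by an element of $2s\mathcal W$. Therefore

$$\int_I(Q*w+c^TEw)\,dt\ge-m_0T-2\int_0^\infty s\|Q(s)\|_{\mathcal W}\,ds .$$

Also, $kh\le0$ and the differences in (7) telescope, so $\int_I\Lambda h\,dt\le R\sum_j\lambda_jd_j$. Integrating (12) gives

$$h(t_2+T)\ge\epsilon T-R-R\sum_j\lambda_jd_j-2\int_0^\infty s\|Q(s)\|_{\mathcal W}\,ds .$$

For large $T$ this is a contradiction. ∎

Note that the chaser may be pushed backward repeatedly during this approach. Proximity requires progress only on average, which explains why constant baselines suffice in (5). We now state the main result.

**Theorem 1.** *Suppose (A1)–(A3) hold, and let $\mu$ be the feasibility margin for docking (landing).*

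*(a) If $\mu>0$, then for every compact $\mathcal X_0\subset\{h<0\}$, some controller guarantees docking (landing), with contact time and input bounded uniformly over scenarios.*

*(b) If $\mu<0$ and $\mathcal X_0$ contains a translate of $\Xi$, then no controller guarantees docking (landing).*

*Proof.* (a) Take the filters of Lemma 4 with $\epsilon=\mu/6$. Let $p=(p_0,\dots,p_q)$ be the zero-state response of $(h,z_1,\dots,z_q)$ to $u$. Let a superscript $\circ$ denote the value a signal would have with $u=0$. By (A1), and since $\tilde x$ and $\nu$ do not depend on $u$,

$$H=\dot p_0+\min\{H_1^\circ+k_0p_0,\ H_2^\circ+\Lambda p_0\},\qquad Z_i=Z_i^\circ+p_i+k_ip_0 . \tag{13}$$

For landing, omit the first entry of the minimum. The signals $H_j^\circ$ and $Z_i^\circ$ are known to the controller. On bounded intervals they are bounded and Lipschitz, uniformly over scenarios.

We first construct an ideal $p$. By compactness, $h^\circ$ is uniformly negative on a short initial interval, and uniformly bounded on $[0,t_1]$. Hence there is a fixed smooth retreat $p_0$, vanishing near $t=0$, for which $h^\circ+p_0$ is uniformly negative on $[0,t_1]$. Set $p_i=0$ before $t_1$ for $i\ge1$.

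From $t_1$ onward, define $p$ by $H=0$ and $Z_i=0$ in (13). The first equation is a scalar, globally Lipschitz differential equation with constant delays. It has a unique solution, which depends causally on the measurements. On bounded intervals, $p_0$ is uniformly bounded and Lipschitz, and so are $\dot p_0$ and the other $p_i$ after $t_1$.

Now replace $p$ by its convolution with a smooth probability density compactly supported in $(0,\delta)$, where $\delta\le1$. Let $t_2=t_1+\delta$. For small $\delta$, we have $-R\le h<0$ on $[0,t_2]$, with $R$ independent of $\delta$. Take $T$ from Lemma 5. On $[t_2,t_2+T]$, the smoothing changes (13) by $O(\delta)$, so (10) holds for small $\delta$.

It remains to produce the smoothed $p$. By (A3), the transfer matrix has a rational right inverse, which is the sum of a polynomial part and a proper part. The smoothed $p$ vanishes near $t=0$. Each of its derivatives is causally available and uniformly bounded on $[0,t_2+T]$. Applying the right inverse therefore gives a causal, uniformly bounded input on this interval. Set $u=0$ afterward and apply Lemma 5.

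(b) Suppose a controller succeeds, and use the notation of Lemma 3. At $\theta^*$, the function $\bar h$ first reaches a level from below, so $f_0^T\bar x(\theta^*)+c^TE\bar w\ge0$. Lemma 3 gives $f_0^T(\bar x(\theta^*)+\xi(0))+\beta\le\gamma_2$. Subtracting yields $J\le\gamma_2$, and hence $\sigma\le\gamma_2$.

For docking, also take any $\xi$ with $\bar w=0$ and $c^T\xi(0)=0$. Then $-\xi$ is a hidden motion with the same $\bar x$ and $\theta^*$. Both $\bar x(\theta^*)\pm\xi(0)$ are therefore docking states. It follows that $2\rho_0\le\gamma_2-\gamma_1-2\beta$ and $\rho_i\le\Delta_i$. Thus $\mu\ge0$. ∎

**Remark 1.** Some condition on $\mathcal X_0$ is needed in (b). With an exactly known initial state and unrestricted thrust, a chaser could dock before any uncertainty accumulates. The case $\mu=0$ is not decided here.

For disturbances of bounded energy, the thresholds have a closed form. Let $\Sigma$ be the steady-state Kalman error covariance at latency $\tau$. Precisely, $\Sigma$ is the stationary covariance of $\tilde x(t)$ given $\nu$ up to $t-\tau$, when $w$ is unit white noise. Write $\|f\|_\Sigma=(f^T\Sigma f)^{1/2}$.

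**Corollary 1.** *Suppose $c^TE=0$, and replace the constraint $w(t)\in\mathcal W$ by $\int\|w\|^2dt\le1$. Then Theorem 1 holds for docking with $\beta=0$, $\Xi=\{\Sigma^{1/2}v\mid\|v\|\le1\}$, and*

$$\rho_i=\min_{k\in\mathbb R}\|f_i+kc\|_\Sigma,\qquad\sigma_D=\|f_0\|_\Sigma .$$

*Proof.* Use only the baseline $\bar w=0$, and let $\mathcal K$ be the weakly compact unit ball of $L^2$. Lemmas 2 and 3 are unchanged, since shifting and truncating $w$ do not increase its energy. Lemma 4 holds with $m=\|Q\|_{L^2}$ and $m_0=0$. In Lemma 5, use $\int_IQ*w\,dt\ge-\|Q\|_{L^1}\sqrt T$. In Theorem 1(a), the signals $H_j^\circ,Z_i^\circ$ are uniformly Hölder continuous with exponent $1/2$, so the smoothing error is $O(\sqrt\delta)$.

By Lemma 1,

$$\max_{\xi\in\Xi}f^T\xi=\inf_\phi\|f^TG-\phi*N\|_{L^2}.$$

The right side is the least root-mean-square estimation error under white noise, namely $\|f\|_\Sigma$. This identifies $\Xi$ and $\rho_i$.

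If $\Sigma c\ne0$, the hidden motion ending at $\Sigma c/\|c\|_\Sigma$ has its largest gap at time zero, so its closing speed there is nonnegative. Hence $f_0^T\Sigma c\ge0$ in all cases. Thus $f_0^T\xi$ has a maximizer over $\Xi$ with $c^T\xi\ge0$, which gives $\sigma_D=\|f_0\|_\Sigma$. ∎

That is, the window half-width and the misalignments are limited by Kalman standard deviations conditioned on the gap. The maximum speed is limited by the unconditioned standard deviation of the closing speed.

### 3) Input Constraints

The inputs obtained by inversion in Theorem 1 may be very large. We now bound the thrust needed by a fully actuated vehicle with $x=(r,v)$ and $r=(h,z_1,\dots,z_q)$:

$$\dot r=v+E_1w,\qquad\dot v=A_1r+A_2v+u+E_2w. \tag{14}$$

This class includes the Hill–Clohessy–Wiltshire (HCW) dynamics. Components are indexed from $0$ to $q$.

**Theorem 2.** *Fix a vehicle (14), sensors satisfying (A2), $\mathcal W$, $\tau$, $\mathcal X_0$, and an upper bound on $\gamma_2$. There exists $K$ such that every docking specification with $\mu>0$ can be guaranteed with $\|u\|\le K/\mu$. For some such vehicle, the order $1/\mu$ is necessary as $\mu\to0$.*

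*Proof.* All implied constants below are independent of the specification and the scenario. Let $\epsilon=\mu/6$, and apply Lemma 4 with $\epsilon'=\epsilon/K_0$ for a constant $K_0\ge1$.

*Step 1: bounded gains.* By the proof of Lemma 4, hidden motions with zero baseline satisfy

$$|(f_i+k_ic)^T\xi(0)|\le\rho_i+\epsilon',\qquad J+kc^T\xi(0)\le\sigma+\epsilon'.$$

For any hidden motion $\xi$, both $\pm\xi/2$ are hidden motions with zero baseline. Thus one fixed motion with $c^T\xi(0)\ne0$ shows that $k_i,k=O(1)$. If there is no such motion, the gap constraints in (5) are vacuous, and the gains can be taken to be zero. By (8), $g_i$ and $g$ are then $O(1)$. Finally, increase $k$ by $\epsilon'$, which changes (8b) by $O(\epsilon')$.

*Step 2: Lipschitz filters.* Replace $g_0$, $g$, and $Q$ by their moving averages over a window of length $\epsilon'$. Then $g_0$ and $g$ have Lipschitz constants $O(1/\epsilon')$, $m_0$ is unchanged, and $m$ does not increase. Since $\tilde x$ is Lipschitz, the bounds (8a) and (8b) change by $O(\epsilon')$.

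For $i\ge1$ we use a rate limiter, an idea taken from [16]. Let $b=O(1)$ exceed the Lipschitz constant of $s_i=(f_i+k_ic)^T\tilde x$. Replace $g_i$ by the solution of

$$\dot{\bar g}_i=b\operatorname{sat}\big((g_i-\bar g_i)/\epsilon'\big),\qquad\bar g_i(t_1)=g_i(t_1).$$

The error $|\bar g_i-s_i|$ decreases whenever it exceeds $\rho_i+2\epsilon'$, so it never exceeds that value. For a sufficiently large fixed $K_0$, and a later $t_1\ge\tau+1$, the new filters satisfy (8) with $\epsilon$.

*Step 3: holding.* By (2),

$$\dot{\hat r}=\hat v+O(1),\qquad\dot{\hat v}=a,\qquad a=u+A_1\hat r+A_2\hat v+O(1).$$

All terms are known to the controller, so we may treat $a$ as the input. Retreat in open loop as in Theorem 1, so that the zero-state response rests at $r^*=(-R_0,0,\dots,0)$ at time $\tau+1$. Then apply $a=-(\hat r-r^*)-2\hat v$ until $t_1$. The deviation of $x$ from $(r^*,0)$ is bounded independently of $R_0$ and $t_1$. A large fixed $R_0$ therefore prevents contact and gives $h(t_1)\le-1$, with $x,u=O(1)$.

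*Step 4: approach.* Let $\omega(t)$ decrease linearly from $1$ at $t_1$ to $0$ at $t_2=t_1+\vartheta$, and vanish afterward. By (9), $H=\hat v_0-V(t,\hat h)$, where $V$ is Lipschitz with constants $O(1/\mu)$ in $t$ and $O(1)$ in $\hat h$. Choose $a_0$ to maintain

$$\hat v_0=V(t,\hat h)+\omega H(t_1).$$

For $i\ge1$, let

$$\eta_i=Z_i-\omega Z_i(t_1),\qquad a_i=-\ell^2\eta_i-2\ell\hat v_i .$$

Let $\kappa=\max\{k_0,k\}\ge\epsilon'$. Until contact, $\hat h$ is bounded above by a constant, so both $\hat v_0$ and $d\hat h/dt$ equal $-\kappa\hat h+O(1)$. It follows that $\kappa\hat h$, $\hat v_0$, and $\dot h$ are $O(1)$, and that $\hat h=O(1/\mu)$. These bounds do not depend on $\vartheta$. We may thus fix $\vartheta$, independently of $\mu$, so that $h<0$ through $t_2$. Then $a_0=O(1/\mu)$.

Laterally, $\dot\eta_i=\hat v_i+O(1)$ and $\eta_i(t_1)=0$. In the time variable $\ell t$, the pair $(\ell\eta_i,\hat v_i)$ obeys a fixed stable linear system with bounded input and initial state. It is therefore $O(1)$, and $a_i=O(\ell)$. A gain $\ell=O(1/\mu)$ gives $|\eta_i|\le\epsilon$.

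Thus (10) holds, and Lemma 5 gives docking. Until contact, $\hat r$, $\hat v$, and $a$ are $O(1/\mu)$, and hence so is $u$. Saturating $u$ at this bound affects nothing before contact.

*Step 5: sharpness.* Take $\dot r=v+w$ and $\dot v=u$ in $\mathbb R^2$, with $\|w\|\le\beta$, $\beta>0$, $y=x$, and $\tau=0$, starting from rest. Fix $\gamma_2>\gamma_1+2\beta$. Then $\rho_0=\rho_1=0$ and $\sigma_D=2\beta$, so $\mu=\Delta_1$ for small $\Delta_1$.

Suppose a controller with $\|u\|\le\bar u$ guarantees docking. Under $w=0$, it makes contact at a time $t_f$ with $v_0>\beta$, so $t_f>\beta/\bar u$. Let $\delta=\beta/(32\bar u)$ and $t'=t_f-\delta$. Then

$$v_0(t')\ge31\beta/32,\qquad|h(t')+\delta v_0(t')|\le\beta\delta/32 .$$

From $t'$ onward, apply $w=\pm\beta n/4$ instead, where $n$ is a unit vector orthogonal to $v(t')$. For the next $2\delta$ time units, $|\dot h-v_0(t')|\le10\beta/32$. Both scenarios therefore make contact after times $T_\pm\in[\delta/2,2\delta]$.

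At contact, $n^Tr$ differs from $n^Tr(t')\pm\beta T_\pm/4$ by at most $2\bar u\delta^2=\beta\delta/16$. Since $\|r\|\le\Delta_1$ at both contacts, $2\Delta_1\ge\beta\delta/8$. That is, $\bar u\ge\beta^2/(512\mu)$. ∎

The margin also applies locally to nonlinear plants with a fixed thrust limit. Replace $w$ in both equations of (1) by $w+\psi(x,u)$. For a scale $\alpha>0$ and a neighborhood $\mathcal N$ of $(x,u)=0$, let $P(\alpha,\mathcal N)$ be the following problem: guarantee docking with $\mathcal W$, $\mathcal X_0$, and all tolerances multiplied by $\alpha$, while keeping $(x,u)\in\mathcal N$ until contact.

**Corollary 2.** *Suppose $0\in\operatorname{int}\mathcal W$, and $\psi$ is continuously differentiable with $\psi(0)=0$, $\nabla\psi(0)=0$, and $c^TE\psi\equiv0$. Let $\mu$ be the margin of the linear plant.*

*(a) If $\mu>0$, then for every $\mathcal N$, $P(\alpha,\mathcal N)$ is solvable for all small $\alpha$.*

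*(b) If $\mu<0$ and $\mathcal X_0$ contains a translate of $\Xi$, then for some $\mathcal N$, $P(\alpha,\mathcal N)$ is unsolvable for all small $\alpha$.*

*Proof.* (a) The constants $\beta,\rho_i,\sigma_D$ scale linearly with $\mathcal W$. The margin therefore remains positive for $(1+\eta)\mathcal W$, for some $\eta>0$. Scale the corresponding controller of Theorem 1 by $\alpha$. It acts with a positive delay, so the nonlinear loop is well posed.

If $\psi$ is replaced by its projection onto $\alpha\eta\mathcal W$, every trajectory is a scenario of this linear problem. It then docks with $(x,u)=O(\alpha)$. Hence $\psi=o(\alpha)$ until contact, and for small $\alpha$ the projection is inactive.

(b) Fix $\eta\in(0,1)$. Repeat Lemma 3 with $\xi,w,\bar w$ multiplied by $\alpha(1-\eta)$, where $(\bar x,u)$ is now the nonlinear baseline trajectory. Add

$$\psi(\bar x(t),u(t))-\psi\big(\bar x(t)+\alpha(1-\eta)\xi(t-\theta),u(t)\big)$$

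to the disturbance of $S_\theta$. This preserves the state and output identities used in that proof. Since $\Xi$ is bounded, the added term lies in $\alpha\eta\mathcal W$ when $\mathcal N$ and $\alpha$ are small. A successful controller thus implies the inequalities in the proof of Theorem 1(b), with $\rho_i$ and $\sigma_D$ multiplied by $1-\eta$. For small $\eta$, this contradicts $\mu<0$. ∎

## IV. Examples

The following examples are worked analytically. Thrust is unrestricted, and the impossibility claims assume that $\mathcal X_0$ contains a translate of $\Xi$.

First, suppose $y=x$ is received with latency $\tau$. Hidden motions vanish before $-\tau$, so Lemma 1 gives

$$\rho_i=\inf_{k\in\mathbb R}\int_0^\tau\|(f_i+kc)^Te^{As}E\|_{\mathcal W}\,ds. \tag{15}$$

For $\tau=0$ and $q=0$, (6) reduces to $\gamma_2-\gamma_1-2\beta$, the feasibility margin of [1]. For $\ddot h=u+w$ with $|w|\le W$, we obtain $2\rho_0=2(\sqrt2-1)W\tau$ and $\sigma_D=2W\tau$. Thus the condition on $\gamma_2$ does not follow from the condition on the window.

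Now take the HCW example of [1]. Its mean motion is $0.00113$ rad/s, and its disturbance bounds are $0.002$ m/s² and $0.001$ m/s. Its tolerances are $[\gamma_1,\gamma_2]=[0.07,0.12]$ m/s and $\Delta_1=0.03$ m.

For $\tau\le5.05$ s, we have $\int_0^\tau\|f_0^Te^{As}E\|_{\mathcal W}\,ds<0.011$ m/s. Both $2(\rho_0+\beta)$ and $\sigma_D$ are then below $0.024$ m/s, so the speed conditions hold. The two position blocks of $e^{As}$ are within one percent of $I$ and $sI$. By (15), $\rho_1$ is within one percent of $0.001(\tau+\tau^2)$ m, with $\tau$ in seconds, and it is nondecreasing in $\tau$. These tolerances can therefore be guaranteed for $\tau\le4.95$ s, and by no controller for $\tau\ge5.05$ s.

Second, consider a port on a lightly damped structure. The chaser obeys $\ddot r=u$ in $\mathbb R^2$ and measures its own state exactly, with $\tau=0$. Let $(h,z_1)=r+(d,d)$, where the deflection $d$ is unmeasured and satisfies

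$$\ddot d+2\zeta\dot d+d=w,\qquad|w|\le1,\qquad0<\zeta\le\tfrac12 .$$

The motion $d(s)=\sin(s)/(2\zeta)$ and its shifts are hidden. Thus the worst-case lateral navigation error is at least $1/(2\zeta)$. However, $z_1=h$ along every hidden motion, so $\rho_1=0$. Every positive lateral tolerance can therefore be guaranteed once the speed conditions hold.

The same motion shows that $\rho_0\ge1/(2\zeta)$. Docking thus requires $\gamma_2>1/\zeta$, however small $\gamma_1$ is.

Landing requires much less. Every hidden motion has $d,\dot d=O(1/\zeta)$, and hence $\ddot d+d=O(1)$. With $R^2=d(0)^2+\dot d(0)^2$, the deflection reaches $R-O(1)$ somewhere in $[-2\pi,0]$. The last constraint in (5) then forces $d(0)\ge R-O(1)$, so $\dot d(0)^2=O(R)$. Therefore $\sigma_L=O(\zeta^{-1/2})$. Physically, a slowly advancing chaser is first touched near a crest of the oscillation. Treating landing as docking with a small $\gamma_1$, as [1] does under state feedback, can thus lose an unbounded factor under output feedback.

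## V. Conclusion

For linear plants satisfying (A1)–(A3), with symmetric convex uncertainty and unrestricted thrust, convex programs over hidden motions determine the tolerances that can be guaranteed from every compact initial set, up to the boundary of the feasible region. Barrier conditions on linear filters attain the whole interior of this region. For fully actuated vehicles they do so with thrust of order $1/\mu$, which is optimal in general. Three questions remain open: the exact region under a prescribed thrust limit, simultaneous tolerances on a misalignment and its rate, and time-varying models such as elliptical orbits.
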